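# ON THE REPRESENTATION OF PIECEWISE AFFINE HOMEOMORPHISMS BY LIPSCHITZIAN MIXED LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Every piecewise affine equation can be written as a mixed linear complementarity problem whose complementarity block is a P-matrix. We ask whether, for a homeomorphism of $\mathbb R^n$, that problem can be chosen to have a Lipschitzian solution map. For orientation-preserving maps, this is possible exactly when the map is a finite composition of piecewise affine contractive perturbations of the identity. It is always possible when $n\le 3$. When $n=4$, the obstruction group is the smooth mapping class group of the four-sphere. By a recent theorem of Kang, Park, and Taniguchi, there are therefore counterexamples in every dimension $n\ge4$.*

## 1 Introduction

Sznajder and Gowda [16] used piecewise affine homeomorphisms to decide when a generalized linear complementarity problem has a Lipschitzian solution map. We go in the opposite direction and ask which homeomorphisms these problems account for. Consider the mixed linear complementarity problem (MLCP)
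$$Ax+By+a=0,\qquad u=Cx+Dy+b,\qquad u\wedge y=0, \tag{1}$$
with $x\in\mathbb R^n$ and $y,u\in\mathbb R^m$. When $D$ is a P-matrix, the last two conditions determine $y=y(x,b)$, and (1) is the equation $f(x)=0$ for
$$f(x)=Ax+By(x,b)+a. \tag{2}$$
Every piecewise affine map has such a representation [3], [10]. If the solution map of (1), as a function of $(a,b)$, is nonempty-valued and Lipschitzian, then $f$ is a homeomorphism. The corresponding condition on a Schur complement is a standard certificate of unique solvability [10], [17]. It depends on the representation: the identity of $\mathbb R$, written as $x+2x^+-2x^+$, fails it (compare [10, Section 4]). *Does every piecewise affine homeomorphism have some representation, with $m$ as large as we please, that passes the test?*

We show that the answer is yes precisely when $n\le3$. Theorem 4 characterizes the representable maps in every dimension by a factorization property. It also shows that a general P-matrix $D$ represents no more than a triangular one does. Theorem 5 treats $n\le3$. Theorem 6 shows that the representable orientation-preserving homeomorphisms of $\mathbb R^4$ form a normal subgroup, with quotient the group of isotopy classes of orientation-preserving diffeomorphisms of $S^4$. Theorem 7 carries this obstruction to higher dimensions. Only the existence of counterexamples uses the recent preprint [12], which shows that this group is nontrivial. The counterexamples have branching number at most four, the condition on which [16] rests.

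The closest earlier work on the factorization property concerns linear isotopies of compact polyhedra in dimensions two and three [4], [2]. Our case $n\le3$ is a result of that kind for maps of the whole space. Factorization into general bi-Lipschitz maps of small distortion is studied in [8], [7], and smoothing of piecewise affine homeomorphisms in [13], [5]. In Section 4 we borrow Munkres' idea of correcting a map one skeleton at a time [13], Alexander's rescaling trick, and the commutator with a translation used in [8].

## 2 Preliminaries

We write PA for continuous and piecewise affine with finitely many pieces. We use the following facts from [14]. Sums and compositions of PA maps are PA. An injective PA map of $\mathbb R^n$ into itself is a bi-Lipschitz homeomorphism with PA inverse. A real PA function is a maximum of minima of its affine pieces.

The *branching number* is the largest number of pieces sharing a face of codimension two. Composition is written as a product, $\operatorname{Lip}$ is the Lipschitz constant, and $\mathbb B$ is the closed unit ball. A homeomorphism has *compact support* if it is the identity outside a compact set.

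For a PA map $f$, put $f^\infty(x)=\lim_{R\to\infty}f(Rx)/R$ and
$$\hat f_R(x)=\hat f(x,R)=\begin{cases}Rf(x/R),&R>0,\\ f^\infty(x),&R\le0.\end{cases}$$
Then $\hat f$ is PA in $(x,R)$, the difference $f-f^\infty$ is bounded, and $\widehat{fg}_R=\hat f_R\hat g_R$.

A *representation* of $f$ is a formula (2) in which $D$ is a P-matrix. We call it *Lipschitzian* if it satisfies the conditions of the following result [16, Theorem 9].

**Theorem 1** *For the MLCP (1), the following are equivalent.*

*(a) The solution map is nonempty-valued and Lipschitzian on $\mathbb R^n\times\mathbb R^m$.*

*(b) There is exactly one solution for every $(a,b)$.*

*(c) $A$ is invertible and $D-CA^{-1}B$ is a P-matrix.*

For a representation, (b) says that $x\mapsto Ax+By(x,b)$ is bijective for *every* $b$. Composing $f$ with a reflection does not affect this. We therefore work in the group $H_n$ of orientation-preserving PA homeomorphisms of $\mathbb R^n$.

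As in [1], a map $\mathrm{id}+w$ with $\operatorname{Lip}w<1$ is called *residual*. Let $G_n$ be the set of finite products of residual elements of $H_n$. A *path* of maps always means one that is continuous for the seminorm $\operatorname{Lip}$.

**Lemma 1** *Two elements $f,g\in H_n$ are joined by a path in $H_n$ if and only if $gf^{-1}\in G_n$. The set $G_n$ is a group containing the affine maps of positive determinant. For any $\delta>0$, its elements are products of maps $\mathrm{id}+w$ with $\operatorname{Lip}w<\delta$.*

**Proof.** Along a path $f_\theta$, the numbers $\operatorname{Lip}f_\theta^{-1}$ are bounded, and $f_{\theta'}f_\theta^{-1}=\mathrm{id}+(f_{\theta'}-f_\theta)f_\theta^{-1}$. Subdividing the path writes both $f_1f_0^{-1}$ and $f_0f_1^{-1}$ as products of the required kind. Conversely, $(\mathrm{id}+\theta w)f$, $0\le\theta\le1$, is a path when $\operatorname{Lip}w<1$. ∎

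We also use this argument for smooth maps and for maps depending on a parameter. In the latter case, $\operatorname{Lip}$ is taken in $x$, uniformly in the parameter.

Let $\Theta=\pi_0\operatorname{Diff}^+(S^4)$. Part (a) of the next result is due to Smale [15] and Cerf [6]. Part (b) is a standard consequence of Hatcher's theorem that $\operatorname{Diff}^+(S^3)$ is homotopy equivalent to $SO(4)$ [11].

**Theorem 2** *(a) For $k\le3$, every compactly supported diffeomorphism of $\mathbb R^k$ is joined to the identity by a compactly supported smooth isotopy.*

*(b) Extension by the identity identifies the compactly supported isotopy classes of compactly supported diffeomorphisms of the open four-ball with $\Theta$, and also with $\pi_0\operatorname{Diff}^+(\mathbb B)$, where the boundary of $\mathbb B\subset\mathbb R^4$ is not held fixed.*

The following result was announced by Gabai, Gay, and Hartman [9] and is proved by Kang, Park, and Taniguchi [12].

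**Theorem 3** *The group $\Theta$ is nontrivial.*

## 3 The main result

**Theorem 4** *For any $n$ and any $f\in H_n$, the following are equivalent.*

*(i) $f$ has a Lipschitzian representation.*

*(ii) $f$ has a Lipschitzian representation with $D$ unit lower triangular.*

*(iii) $f\in G_n$.*

The proof treats $b$ as a parameter. Let $G_{n,m}$ be the group of finite products of PA maps $(x,b)\mapsto(x+w(x,b),b)$ with $\operatorname{Lip}_xw<1$. We identify such a product with its first component $\phi(x,b)$.

**Lemma 2** *For each $\phi\in G_{n,m}$ there is $\delta>0$ such that $\phi(x,\beta(x,b))$ belongs to $G_{n,m}$ whenever $\beta$ is PA and $\operatorname{Lip}_x\beta<\delta$.*

**Proof.** We induct on the number of factors. Write $\phi(x,b)=\phi_1(x+w(x,b),b)$ with $c=\operatorname{Lip}_xw<1$. For small $\delta$, the map $\psi_b(x)=x+w(x,\beta(x,b))$ is residual with constant at most $(1+c)/2$. We have
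$$\phi(x,\beta(x,b))=\phi_1\big(\psi_b(x),\beta_1(\psi_b(x),b)\big),\qquad \beta_1(x,b)=\beta(\psi_b^{-1}(x),b).$$
Since $\operatorname{Lip}_x\beta_1\le2\delta/(1-c)$, the induction hypothesis applies to $\phi_1$. ∎

**Proof of Theorem 4.** Clearly (ii) implies (i).

Assume (iii). By Lemma 1, $f$ is a product of maps $\mathrm{id}+w$ with $\operatorname{Lip}w<1/\sqrt n$. Write each component of each $w$ as a maximum of minima of its affine pieces, and evaluate it by
$$\max(\alpha,\beta)=\alpha+(\beta-\alpha)^+,\qquad \min(\alpha,\beta)=\alpha-(\alpha-\beta)^+.$$
Introduce a variable $y_i=z_i^+$ for each positive part, in order of evaluation. Here $z_i$ is affine in $x,y_1,\dots,y_{i-1}$. Putting $u_i=y_i-z_i$ gives a representation with $D$ unit lower triangular.

Changing $b$ adds a constant to $\beta$ in each of these maxima and minima. Each component of $w$ therefore keeps a Lipschitz constant below $1/\sqrt n$, and every factor remains bijective. This proves (ii).

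Assume (i). Let $\rho(z)=(\rho_1(z_1),\dots,\rho_m(z_m))$, where the $\rho_i$ are PA with slopes in $[0,1]$. Define
$$b_\rho(x,z)=(I-D)\rho(z)-z-Cx,\qquad X_\rho=(x,b_\rho),\qquad Y_\rho=(Ax+B\rho(z),b_\rho).$$
We have $\rho(z)-\rho(z')=\Delta(z-z')$ for a diagonal $\Delta$ with entries in $[0,1]$. Increments of $X_\rho$ and $Y_\rho$ are thus given by matrices whose determinants are
$$(-1)^m\det(I-\Delta+D\Delta)\quad\text{and}\quad(-1)^m\det A\,\det\big(I-\Delta+(D-CA^{-1}B)\Delta\big).$$
For any $M$, the number $\det(I-\Delta+M\Delta)$ is a convex combination of the principal minors of $M$, the empty minor included. By Theorem 1, $X_\rho$ and $Y_\rho$ are therefore homeomorphisms, bi-Lipschitz uniformly in $\rho$.

Write $\Phi_\rho=Y_\rho X_\rho^{-1}$, so that $\Phi_\rho(x,b)=(\phi_\rho(x,b),b)$. Its Jacobian has the sign of $\det A$. For $\rho(z)=z^+$ we have $\phi_\rho(x,b)=Ax+By(x,b)$, so $\det A>0$.

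It suffices to prove that $\Phi_\rho\in G_{n,m}$ whenever each $\rho_i$ is either $z_i^+$ or linear with slope in $[0,1]$. We induct on the number of nonlinear components. If there are none, $\Phi_\rho$ is linear with positive determinant, and the claim follows from Lemma 1.

Otherwise, suppose that $\rho_m$ is nonlinear. For $\alpha,\beta\in[0,1]$, replace $\rho_m$ by $\beta z_m^+-\alpha(-z_m)^+$, and denote the resulting objects by the subscript $\alpha,\beta$. By induction, $\Phi_{\alpha,\alpha}\in G_{n,m}$ for every $\alpha$. We must treat $\Phi_{0,1}$.

Fix $\alpha$ and let $e$ be the last unit vector of $\mathbb R^m$. Put $w(x,b)=(\beta-\alpha)z_m^+e$, where $(x,z)=X_{\alpha,\beta}^{-1}(x,b)$. The definitions give
$$\phi_{\alpha,\beta}(x,b)=\phi_{\alpha,\alpha}\big(x,\,b+(D-I)w(x,b)\big)+Bw(x,b).$$
Here $\operatorname{Lip}w=O(|\beta-\alpha|)$. For $\beta$ near $\alpha$, the first term on the right belongs to $G_{n,m}$ by Lemma 2. Since $\Phi_{\alpha,\beta}$ is uniformly bi-Lipschitz, removing $Bw$ amounts to multiplying it by a residual map. Hence $\Phi_{\alpha,\beta}\in G_{n,m}$ for $\beta$ near $\alpha$.

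Next we claim that
$$\Phi_{0,\alpha}^{-1}\Phi_{0,\beta}=\Phi_{\alpha,\alpha}^{-1}\Phi_{\alpha,\beta}. \tag{3}$$
The homeomorphism $X_{\alpha,\beta}$ does not depend on $\beta$ on $\{z_m\le0\}$, nor on $\alpha$ on $\{z_m\ge0\}$. The images $U_-$ and $U_+$ of these half-spaces therefore depend on neither parameter. The same is true for $Y_{\alpha,\beta}$. On $U_-$ both sides of (3) are the identity. On $U_+$ their corresponding factors agree. This proves (3).

It follows that the coset $\Phi_{0,\beta}G_{n,m}$ is locally constant in $\beta$. Since $\Phi_{0,0}\in G_{n,m}$, we conclude that $\Phi_{0,1}\in G_{n,m}$. Fixing $b$ gives (iii). ∎

## 4 Applications

By Theorem 4, our question is whether $G_n=H_n$. We have $G_1=H_1$, since the segment from an increasing map to the identity is a path. In higher dimensions we compare $H_n$ with a group of diffeomorphisms.

### 4.1 Homogeneous maps

If $h\in G_l$ and $\chi$ is a PA function on $\mathbb R^k$, then
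$$(s,v)\mapsto\big(s,\hat h(v,\chi(s))\big)\quad\text{belongs to }G_{k+l}. \tag{4}$$
Indeed, this construction respects products. For a residual $h=\mathrm{id}+w$, we use the path $(s,v+\theta\hat w(v,\chi(s)))$.

**Lemma 3** *If $G_{n-1}=H_{n-1}$, then every positively homogeneous $f\in H_n$ belongs to $G_n$.*

**Proof.** Write points as $(t,v)\in\mathbb R\times\mathbb R^{n-1}$. After multiplying and conjugating by linear maps in $G_n$, we may assume that $f$ is the identity on the cone $\{t\le-\|v\|_1\}$. The shear $(t,v)\mapsto(t-\|v\|_1,v)$ lies in $G_n$ and carries $\{t\le0\}$ onto this cone. Conjugating by it, we may assume that $f$ is the identity on $\{t\le0\}$.

Choose a complete simplicial fan on whose cones $f$ is linear and $t$ does not change sign. Define a map $g$, linear on these cones, as follows. It multiplies each generator $e$ with $t(e)>0$ by $t(f(e))/t(e)>0$, and it fixes the other generators. The segment from $g$ to the identity is a path in $H_n$, so $g\in G_n$.

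Now $fg^{-1}$ is homogeneous, preserves $t$, and is the identity for $t\le0$. It therefore has the form $(t,\hat h(v,t))$ with $h\in H_{n-1}$, and (4) applies. ∎

### 4.2 Tame maps

We need a class of smooth maps with the finiteness properties of PA maps. A statement holds *for similar $x,x'$* if there is a bounded PA map $\kappa$ such that it holds whenever $\kappa(x)=\kappa(x')$. Finitely many such statements hold simultaneously.

A continuous map $g$ is *tame* if $g=p+w$, where $p$ is PA and $w(x)=w(x')$ for similar $x,x'$. PA maps and compactly supported continuous functions are tame.

**Lemma 4** *Let $g=p+w$ be tame.*

*(a) For every bounded PA map $\kappa$ there is a bounded PA map $\Pi$ with $\kappa\Pi=\kappa$. In particular, $w$ is bounded.*

*(b) Given $K>0$, for similar $x,x'$ we have $g(x+v)-g(x)=g(x'+v)-g(x')$ whenever $|v|\le K$.*

*(c) Compositions of tame maps, inverses of tame bi-Lipschitz homeomorphisms, and mollifications of PA maps are tame.*

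*(d) If $g$ is smooth, then each of its derivatives takes all its values on a compact set, and $g'(x)x-g(x)$ is bounded. Moreover, there are PA maps $q$ with $q-g$ bounded and $\operatorname{Lip}(q-g)$ arbitrarily small.*

**Proof.** (a) Choose hyperplanes $\ell_j(x)=c_j$ on whose cells $\kappa$ is affine. Take a complete simplicial fan on whose cones no $\ell_j$ changes sign. For $x=\sum x_ie_i$ in one of its cones, put $\Pi x=\sum\min(x_i,N)e_i$. For large $N$, the ray from $\Pi x$ through $x$ stays in one cell. On this ray $\kappa$ is affine and bounded, hence constant.

(b) Choose such hyperplanes for $p$, and let $\kappa$ consist of the truncations of the $\ell_j$ to a sufficiently large interval. If $\kappa(x)=\kappa(x')$, then $x+v$ and $x'+v$ lie in the same cell for all $|v|\le K$. Thus $p(x+v)-p(x'+v)$ is constant in $v$. To handle $w$, apply this PA case to a bounded PA map on whose fibers $w$ is constant.

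(c) For any PA map $r$, apply (b) to $(x,v)\mapsto r(p(x)+v)$. This shows that $rg-rp$ has equal values at similar points. Let $g_1=p_1+w_1$ be tame, with $w_1$ constant on the fibers of $\kappa_1$. Taking $r=p_1$ and $r=\kappa_1$, and noting that $\kappa_1p$ is bounded and PA, we see that $g_1g-p_1p$ has equal values at similar points.

If $g$ is a bi-Lipschitz homeomorphism, so is $g^\infty:=p^\infty$. After multiplying by its inverse, we may assume that $g=\mathrm{id}+w$. Then $g^{-1}(x)-x$ is the unique solution $v$ of $v+w(x+v)=0$. By (b), it is the same at similar points. The assertion about mollifications also follows from (b).

(d) The first assertion follows from (a) and (b). Choose $\Pi$ so that $w\Pi=w$ and $p$ is affine on the rays in (a). Then $g'(x)(x-\Pi x)=g(x)-g(\Pi x)$, which gives the second assertion. Finally, let $r$ interpolate $g$ on a fine regular triangulation of a cube containing the range of $\Pi$. The PA map $q=p+(r-p)\Pi$ satisfies $q-g=(r-g)\Pi$. ∎

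The orientation-preserving tame diffeomorphisms of $\mathbb R^n$ are thus bi-Lipschitz and form a group $\mathcal H_n$. Let $\mathcal G_n$ be the subgroup of products of its residual elements. Lemma 1 holds for this pair as well.

### 4.3 Families

A *family* is a tame map $F(x,R)=F_R(x)$ of one of two kinds. Either $F$ is PA and $F_R\in H_n$ for large $R$, or $F$ is smooth and $F_R\in\mathcal H_n$ for large $R$. Families that agree for large $R$ are identified.

We may replace $R$ by a PA or smooth function that equals $R$ for large $R$ and is constant for small $R$. We can thereby assume that $(x,R)\mapsto(F_R(x),R)$ belongs to $H_{n+1}$ or $\mathcal H_{n+1}$. Hence the families of each kind form a group, and the maps $F_R$ are uniformly bi-Lipschitz.

The *limit* of $F$ is the map $f\in H_n$ given by $f(x)=\lim_{R\to\infty}F_R(Rx)/R$. The difference $w=F-\hat f$ is bounded and tame, so it is constant on the fibers of a bounded PA map $\kappa$. Fix hyperplanes
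$$\ell_j(x)+\beta_jR=c_j \tag{5}$$
on whose cells $\kappa$ is affine. Then $\kappa$ and $w$ are constant on every ray contained in a closed cell. Consequently, for $\xi\in\mathbb R^n$, the expression
$$F^\xi(y)=F_R(R\xi+y)-Rf(\xi)$$
is independent of $R$ for large $R$, locally uniformly in $y$. We call $F^\xi$ the *blow-up* at $\xi$.

The blow-up $\hat f^\xi$ is the directional derivative of $f$ at $\xi$, and is homogeneous. The difference $w^\xi=F^\xi-\hat f^\xi$ is constant on the fibers of the bounded PA map $y\mapsto\lim_R\kappa(R\xi+y,R)$, so $F^\xi$ is tame. If $E$ has limit $g$, then $(FE)^\xi=F^{g(\xi)}E^\xi$. In particular, $F^\xi$ belongs to $H_n$ or $\mathcal H_n$.

A family is *elementary* if it is a product of families that are residual uniformly in $R$. Elementary families form a group. Their members $F_R$ and their blow-ups lie in $G_n$ or $\mathcal G_n$, according to their kind.

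**Lemma 5** *With this notation, let $Z=\{\xi:w^\xi\ne0\}$.*

*(a) There is a finite arrangement of hyperplanes in $\mathbb R^n$ such that $w^\xi$ depends only on the relatively open cell $\sigma$ containing $\xi$, and is invariant under translations parallel to $\sigma$.*

*(b) There is $K$ such that, for large $R$, we have $w(x,R)=0$ unless $x$ lies within distance $K$ of $RZ$.*

**Proof.** (a) Use the hyperplanes $\ell_j(\xi)+\beta_j=0$. Let $\xi,\xi'\in\sigma$ and let $v$ be a multiple of $\xi'-\xi$. For large $R$, the points $(R\xi+y,R)$, $(R\xi'+y,R)$, and $(R\xi+y+v,R)$ lie in one cell of (5). Both $(\xi,1)$ and $(\xi',1)$ are recession directions of this cell, so the linear part of $\kappa$ annihilates them. Thus $\kappa$ has the same value at the three points.

(b) Write each closed cell of (5) as a polytope plus its recession cone. For large $R$, this gives $(x,R)=(x_0,R_0)+(R-R_0)(\xi,1)$, with $(x_0,R_0)$ in a fixed compact set and $(\xi,1)$ a recession direction. Then $w(x,R)=w^\xi(x_0-R_0\xi)$. If this is nonzero, $\xi\in Z$ and $x$ is within bounded distance of $(R-R_0)Z$. Since $Z$ is a finite union of polyhedral cells, that set is within bounded distance of $RZ$. ∎

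From here until Theorem 5 we make the standing assumption
$$n\le4,\qquad G_k=H_k\ \text{ for all }k<n. \tag{$*$}$$

**Lemma 6** *Let $U$ be $\mathbb R^n$ or an open slab, and let $F$ be a family whose limit is the identity on $U$. There is an elementary family $E$ of the same kind, with limit the identity, such that $(FE)^\xi=\mathrm{id}$ for all but finitely many $\xi\in U$.*

**Proof.** Take an arrangement as in Lemma 5 that includes the boundary hyperplanes of $U$. Let $k$ be the largest dimension of a cell in $Z\cap U$, and suppose that $k\ge1$. For each such $k$-cell $\sigma$, we construct an elementary family $E_\sigma$, with limit the identity, such that
$$E_\sigma^\xi=F^\xi\quad(\xi\in\sigma),\qquad E_\sigma^\xi=\mathrm{id}\quad(\xi\notin\bar\sigma).$$
Multiplying $F$ by all the $E_\sigma^{-1}$ lowers $k$, and the lemma follows by induction.

After an affine change of coordinates, assume that $\sigma\subseteq\mathbb R^k\times\{0\}$. By Lemma 5(a), for $\xi\in\sigma$ we have
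$$F^\xi(s,v)=(s+\alpha(v),h(v)).$$
Near $\xi$, the set $Z$ coincides with $\sigma$. Hence Lemma 5(b) shows that $\alpha$ and $h-\mathrm{id}$ have compact support.

Choose a compactly supported deformation $(\alpha_\theta,h_\theta)$, $0\le\theta\le1$, from $(0,\mathrm{id})$ to $(\alpha,h)$. In the PA case, take $\alpha_\theta=\hat\alpha_\theta$ and $h_\theta=\hat h_\theta$. In the smooth case, take $\alpha_\theta=\theta\alpha$ and an isotopy $h_\theta$ from Theorem 2(a), which applies because $n-k\le3$.

Write $\sigma=\{s:\lambda_j(s)+\mu_j>0\text{ for all }j\}$ with $\lambda_j$ linear. Let $\tau:\mathbb R\to[0,1]$ be PA or smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\chi(s,R)$ be the minimum in the PA case, and the product in the smooth case, of the functions $\tau(\delta(\lambda_j(s)+\mu_jR))$. If there are no inequalities, put $\chi=1$. Define $E_\sigma=E_2E_1$ by
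$$E_1(s,v,R)=\big(s+\alpha_{\chi(s,R)}(v),\,v\big),\qquad E_2(s,v,R)=\big(s,\,h_{\chi(s,R)}(v)\big).$$
These maps are tame and have bounded displacement.

For small $\delta>0$, the map $s\mapsto\alpha_{\chi(s,R)}(v)$ is a contraction, uniformly in $v$ and $R$. The segment from $E_1$ to the identity is then a path of families, so $E_1$ is elementary. In the smooth case, replacing $\chi$ by $\theta\chi$ shows that $E_2$ is elementary. In the PA case, $h\in G_{n-k}$ by $(*)$, and the proof of (4) gives the same conclusion.

Finally, for $\xi\in\mathbb R^k$, the value $\chi(R\xi+y,R)$ is eventually $1$ if $\xi\in\sigma$, and eventually $0$ if $\xi\notin\bar\sigma$. Together with compact support in $v$, this gives the required blow-ups. ∎

**Lemma 7** *The following hold for PA maps, and also for smooth maps with $\mathcal H_n,\mathcal G_n$ in place of $H_n,G_n$.*

*(a) If a family $F$ has limit the identity and all its blow-ups lie in $G_n$, then $F_R\in G_n$ for large $R$.*

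*(b) If $g\in H_n$ and $g-\mathrm{id}$ is bounded, then $g=c\gamma$, where $c$ has compact support and $\gamma\in G_n$.*

**Proof.** Take $E$ from Lemma 6 with $U=\mathbb R^n$. By Lemma 5(b), for large $R$ the map $F_RE_R$ is a product of finitely many compactly supported maps. Each is a blow-up $F^\xi E^\xi$ conjugated by a translation. This proves (a). For (b), apply the same observation to the constant family $F_R=g$. ∎

### 4.4 Dimensions at most three

A *smoothing* of $f\in H_n$ is a smooth family with limit $f$ whose blow-ups all lie in $\mathcal G_n$. Products and inverses of smoothings are smoothings.

Every element of $G_n$ has an elementary smoothing. Indeed, for a residual factor $\mathrm{id}+w$ we can use $\mathrm{id}+\hat w*\eta$, where $\eta$ is a smooth compactly supported probability density on $\mathbb R^{n+1}$.

**Proposition 1** *Under $(*)$, the following hold.*

*(a) Every $f\in H_n$ has a smoothing.*

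*(b) If $F$ is a smoothing of $f$, then $f\in G_n$ if and only if $F_R\in\mathcal G_n$ for large $R$.*

*(c) Every $g\in\mathcal H_n$ equals $\gamma_1c\gamma_2$, where $c$ is a compactly supported diffeomorphism and $\gamma_1,\gamma_2\in\mathcal G_n$.*

**Proof.** (a) Lemma 3 gives $f^\infty\in G_n$. Applying Lemma 7(b) to $(f^\infty)^{-1}f$, we may assume that $f$ has compact support.

Let $T_e$ be translation by $e$. The PA family $\hat f_RT_e\hat f_R^{-1}$ has limit the identity, and its blow-ups lie in $G_n$ by Lemma 3. By Lemma 7(a), $fT_{e/R}f^{-1}\in G_n$ for large integers $R$. Taking $R$th powers, we find that
$$\gamma=fT_ef^{-1}T_e^{-1}\in G_n.$$
Choose $e$ so that the support of $f$ and its translate lie on opposite sides of an open slab $U$. Then $\gamma$ equals $f$ on the first side and is the identity on $U$.

Take an elementary smoothing $F$ of $\gamma$. By Lemma 6, we may assume that only finitely many of its blow-ups in $U$ differ from the identity. Choose a thinner closed slab $V\subset U$ avoiding those points. By Lemma 5(b), $F_R$ is the identity on $RV$ for large $R$.

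Keep $F_R$ on the first side of $RV$, and replace it by the identity on the other. The result is smooth. It is tame, since a truncated linear function of $(x,R)$ distinguishes the two sides. Its limit is $f$, and each of its blow-ups is the identity or a blow-up of $F$. It is therefore a smoothing of $f$.

(b) If $f\in G_n$, take an elementary smoothing $E$ of $f$ and apply Lemma 7(a) to $E^{-1}F$.

For the converse, consider, for $g\in\mathcal H_n$, the PA maps $p$ with
$$\operatorname{Lip}(p-g)\operatorname{Lip}(g^{-1})<1. \tag{6}$$
They form a convex subset of $H_n$, which is nonempty by Lemma 4(d). Hence they lie in one coset $G_np$. Since (6) is an open condition, this coset is locally constant along any path of maps $g$. Thus (6) and $g\in\mathcal G_n$ imply $p\in G_n$.

Now choose a PA map $P$ on $\mathbb R^{n+1}$ with $P-F$ bounded and $\operatorname{Lip}(P-F)$ sufficiently small. It is a family with limit $f$. By what we have just proved, all $P^\xi$ belong to $G_n$, and so does $P_R$ for large $R$. By Lemma 3, Lemma 7(a) applies to $\hat f^{-1}P$. It follows that $\hat f_R\in G_n$, and hence $f\in G_n$.

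(c) By Lemma 3, $g^\infty$ has an elementary smoothing $E$. For fixed large $R$, the map $E_R^{-1}g$ is at bounded distance from the identity. Apply Lemma 7(b). ∎

**Theorem 5** *For $n\le3$, every PA homeomorphism of $\mathbb R^n$ has a Lipschitzian representation.*

**Proof.** We prove $G_n=H_n$ by induction, so that $(*)$ holds. Proposition 1(c) and Theorem 2(a) give $\mathcal G_n=\mathcal H_n$. Parts (a) and (b) of the proposition then give $G_n=H_n$. Now apply Theorem 4. ∎

### 4.5 Dimension four

We now know that $(*)$ holds for $n=4$.

**Lemma 8** *There is a homomorphism $g\mapsto[g]$ from $\mathcal H_4$ onto $\Theta$ with kernel $\mathcal G_4$. It sends a compactly supported diffeomorphism to its isotopy class.*

**Proof.** Call a smoothly embedded closed ball $\Omega$ *radial* if $\langle\nu(x),x\rangle>0$ on its boundary, where $\nu$ is the outer unit normal. Such a ball is star-shaped. It is the image of $\mathbb B$ under a diffeomorphism $j_\Omega$ that preserves each ray and is a dilation near the origin. The possible maps $j_\Omega$ form a convex set.

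By Lemma 4(d), $K_g=\sup_x|g'(x)^{-1}g(x)-x|$ is finite. The outer normal of $g(\Omega)$ at $g(x)$ is a positive multiple of $g'(x)^{-T}\nu(x)$, and
$$\langle g'(x)^{-T}\nu(x),g(x)\rangle\ge\langle\nu(x),x\rangle-K_g. \tag{7}$$
Call a radial ball $\Omega$ *admissible* for $g$ if $\langle\nu(x),x\rangle>K_g$ on its boundary. Then $g(\Omega)$ is radial, and we define $[g]$ as the class of $j_{g(\Omega)}^{-1}\,g\,j_\Omega$ in $\pi_0\operatorname{Diff}^+(\mathbb B)=\Theta$.

Any two admissible balls are joined through admissible balls: dilate both by a sufficiently large factor and interpolate their radial functions. Hence $[g]$ is well defined. By (7), for large $r$ the ball $g(r\mathbb B)$ is admissible for any given $g_1\in\mathcal H_4$. Thus $[g_1g]=[g_1][g]$. The last assertion of the lemma is immediate, and it gives surjectivity by Theorem 2(b).

If $\mathrm{id}+w$ is residual, one large ball is admissible for all the maps $\mathrm{id}+\theta w$. So the homomorphism is trivial on $\mathcal G_4$. Conversely, suppose that $[g]$ is trivial, and write $g=\gamma_1c\gamma_2$ as in Proposition 1(c). Then $[c]$ is trivial. By Theorem 2(b), a compactly supported isotopy joins $c$ to the identity. Hence $c$ and $g$ belong to $\mathcal G_4$. ∎

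**Theorem 6** *There is a homomorphism $\omega$ from $H_4$ onto $\Theta$ such that $f$ has a Lipschitzian representation if and only if $\omega(f)$ is trivial. Every value of $\omega$ is attained by a map*
$$f(x)=x+\sum_{i=1}^Ne_i\,|\langle\ell_i,x\rangle-c_i|,\qquad e_i,\ell_i\in\mathbb R^4, \tag{8}$$
*whose hyperplanes are in general position, and whose branching number is therefore at most four.*

**Proof.** Take a smoothing $F$ of $f$ and put $\omega(f)=[F_R]$ for large $R$. The second derivatives of $F$ are bounded, so $R\mapsto F_R$ is a path and the value is independent of large $R$. Lemma 7(a), applied to the quotient of two smoothings, shows that it is independent of $F$. Thus $\omega$ is a homomorphism. Its kernel is $G_4$ by Proposition 1(b) and Lemma 8. Theorem 4 now gives the criterion.

Let $\varphi$ be a compactly supported diffeomorphism, and put $\delta=1/(3\operatorname{Lip}\varphi^{-1})$. We claim that every PA map $f$ with $\operatorname{Lip}(f-\varphi)\le\delta$ satisfies $\omega(f)=[\varphi]$. Such a map belongs to $H_4$. Put $F=\hat f*\eta$. Since $\varphi'$ is uniformly continuous and is constant outside a compact set, for large $R$ we have
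$$\|F_R'(x)-\varphi'(x/R)\|\le2\delta\qquad\text{for all }x.$$
Hence $F_R$ is a residual map times $R\varphi(\cdot/R)$, and $F^\xi$ is a residual map times the linear map $\varphi'(\xi)$. So $F$ is a smoothing of $f$, and $[F_R]=[\varphi]$. This proves the claim.

It remains to approximate $\varphi$ by maps (8). Let $w=\varphi-\mathrm{id}$, with Fourier transform $\mathcal Fw$. Fourier inversion in polar coordinates gives
$$w(x)=\int_{S^3}\psi(\ell,\langle\ell,x\rangle)\,d\ell,\qquad \psi(\ell,s)=(2\pi)^{-4}\operatorname{Re}\int_0^\infty\mathcal Fw(r\ell)\,e^{irs}r^3\,dr.$$
Integration by parts shows that $\psi_s$ and $\psi_{ss}$ are $O((1+s^2)^{-1})$, uniformly in $\ell$. Therefore $d\mu=\frac12\psi_{ss}(\ell,c)\,d\ell\,dc$ is a finite, absolutely continuous vector measure, and
$$w'(x)=\int_{S^3\times\mathbb R}\operatorname{sgn}(\langle\ell,x\rangle-c)\,d\mu(\ell,c)\,\ell^T.$$

Truncate to $|c|\le K$ and partition $S^3\times[-K,K]$ into small sets with nonempty interior. Concentrate the mass $e_i$ of each set at one of its points $(\ell_i,c_i)$, choosing these points so that the hyperplanes are in general position. The resulting sum is the derivative of the sum in (8), wherever that derivative exists.

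The sets met by any one hyperplane $\{(\ell,c):\langle\ell,x\rangle=c\}$ carry total variation tending to zero with the mesh. This convergence is uniform in $x$, because linear hyperplanes in $\mathbb R^5$ form a compact family and each has $|\mu|$-measure zero. For large $K$ and small mesh, we thus obtain $\operatorname{Lip}(f-\varphi)\le\delta$. ∎

### 4.6 Higher dimensions

**Theorem 7** *Let $n\ge4$ and $f\in H_4$. Then $f\times\mathrm{id}_{\mathbb R^{n-4}}$ has a Lipschitzian representation if and only if $\omega(f)$ is trivial. Consequently, by Theorem 3, in every dimension $n\ge4$ there is a PA homeomorphism with branching number at most four that has no Lipschitzian representation.*

**Proof.** By Theorems 4 and 6, it suffices to show, for every $k$ and $g\in H_k$, that $g\times\mathrm{id}_{\mathbb R}\in G_{k+1}$ implies $g\in G_k$. The reverse implication is clear.

Write $g\times\mathrm{id}=g_r\cdots g_1$ with residual factors, and let $e$ be the last unit vector. Regard these maps as constant families and take the blow-up at $e$. The left side is unchanged. The new factors, still denoted by $g_i$, are residual and satisfy
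$$g_i(y+se_{i-1})=g_i(y)+se_i\qquad(s\in\mathbb R),$$
for nonzero vectors $e_0,\dots,e_r$ with $e_0=e_r=e$.

Join the identity to each $g_i$ by a segment, one factor after another. This gives a path $h_\theta$ in $H_{k+1}$ from the identity to $g\times\mathrm{id}$ such that
$$h_\theta(y+se)=h_\theta(y)+sv_\theta,$$
where $v_\theta\ne0$ is continuous. Choose a continuous path of invertible matrices $T_\theta$ with $T_0=I$ and $T_\theta v_\theta=e$. The maps $T_\theta h_\theta$ commute with translations along $e$. On the quotient $\mathbb R^k$ they induce a path from the identity to $Tg$, where $T$ is linear with positive determinant. Lemma 1 gives $g\in G_k$. ∎

## 5 Concluding Remarks

The P-matrix test is a complete certificate for piecewise affine homeomorphisms of the whole space only in dimensions one, two, and three. In higher dimensions it can fail for every representation, however many complementarity variables are introduced, even when the branching number criterion used in [16] applies to the map itself.

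In dimension four the failure cannot be seen on a bounded set. By the proof of Theorem 6, PA interpolants of compactly supported diffeomorphisms realize every value of $\omega$. Composing $f$ with such a map, supported far away, makes $\omega$ trivial without changing $f$ on the given set.

For $n\ge5$, Theorem 4 still characterizes the representable maps, but we have not found a complete set of topological obstructions. Nor have we estimated the number of complementarity variables needed in Theorem 5.
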